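\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\pblp}{\mathrm{PBLP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Bounds on the Number of Breakpoints\\ in Parametric Biobjective Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear programs with two objectives $c_1x+\lambda d_1x$ and $c_2x+\lambda d_2x$, where $\lambda\geq 0$ is a parameter. A breakpoint is a value of $\lambda$ at which the solutions that span the Pareto front change. We ask how many breakpoints there can be if $c_1,c_2,d_1,d_2$ take integer values in $[-U,U]$ at all vertices of the feasible set. For a single objective, the classical answer is $\Theta(U^{2/3})$. We determine the answer for two objectives up to constant factors. In the two special cases introduced by Yuden, Nemesch, and Ruzika, it is $\Theta(U^{4/3})$, although $\Theta(U^{3/2})$ solutions may be needed. For general parametric dependency, the maximum size of a minimal solution set is $\Theta(U^2)$ and the maximum number of breakpoints is $\Theta(U^{16/9})$. Known results on lattice polytopes give only $O(U^{12/5})$ for these two quantities.
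\end{abstract}

\section{Introduction}

This article connects \emph{parametric multi-objective optimization} with the theory of \emph{lattice polytopes}. We review what each area says about the number of breakpoints and then state our question.

The size of the solution of a parametric linear program is measured by its number of breakpoints; see the survey of Nemesch et al.~\cite{Survey}. Murty~\cite{Murty} shows that this number can be exponential in the number of variables. With small integer data, it is much smaller. Carstensen~\cite{Carstensen} gives a pseudo-polynomial bound for $0/1$ problems, and Michini and Wang~\cite{MW} extend it to lattice polytopes and any number of parameters. These results concern a single objective.

Benson~\cite{Benson} studies multi-objective linear programs with parametric objective coefficients. Yuden, Nemesch, and Ruzika~\cite{YNR} define minimal solution sets and breakpoints for the parametric biobjective linear program (PBLP). They solve two special cases: in $\pblp^1$ only one objective depends on the parameter, and in $\pblp^2$ both depend on it in the same way. Each case has the same minimal solution sets as a triobjective program, and its breakpoints arise from extreme weights of that program. In geometric terms, a PBLP describes the convex hull of points that move linearly in the plane. Agarwal et al.~\cite{AGHV} show that the hull of $n$ such points can change $\Omega(n^2)$ times.

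Jarn\'ik~\cite{Jarnik} shows that the maximum number of vertices of a convex lattice polygon in $[-U,U]^2$ is $\Theta(U^{2/3})$. By a theorem of Andrews~\cite{Andrews}, a lattice polytope in $[-U,U]^k$ has $O(U^{k(k-1)/(k+1)})$ vertices. The same bound holds for faces of every dimension and is attained by the integer hull of a ball; see B\'ar\'any and Larman~\cite{BL}. Suppose that the linear functions in the objectives of a PBLP take integer values in $[-U,U]$ at all vertices. These theorems then bound the numbers of solutions and of breakpoints by $O(U^{3/2})$ in the two special cases and by $O(U^{12/5})$ in general. The first bound is tight for the number of solutions. We know of no better bounds in the literature.

With two objectives, however, counting breakpoints differs from counting solutions. Yuden et al.\ give an example in which two extreme weights yield the same breakpoint. Real data can be perturbed to remove such coincidences, but small integer data cannot. This leads to our question: \emph{how many distinct breakpoints can a PBLP with integer values in $[-U,U]$ have?} Table~\ref{tab} gives the answer.

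\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & size of a minimal solution set & number of breakpoints\\
\hline
one objective & $\Theta(U^{2/3})$, from \cite{Jarnik} & $\Theta(U^{2/3})$, from \cite{Jarnik}\\
$\pblp^1$, $\pblp^2$ & $\Theta(U^{3/2})$, from \cite{Andrews,BL,YNR} & $\Theta(U^{4/3})$, Theorem~\ref{thm:special}\\
general PBLP & $\Theta(U^{2})$, Theorem~\ref{thm:solutions} & $\Theta(U^{16/9})$, Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Worst cases for integer values in $[-U,U]$.\label{tab}}
\end{table}

Our main result is the exponent $16/9$. In the general case, a breakpoint is a root of an integer quadratic polynomial, and we associate a triangle with it. The area of the triangle determines the discriminant of the polynomial, and its diameter bounds the leading coefficient. We show that few triangles are large, that few are long, and that the remaining ones can produce only few polynomials. We then construct instances that match the resulting bound.

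Several ideas come from earlier work. Comparing the area of a facet with the length of its integer normal, and looking for a short boundary arc that turns little, are standard devices in proofs of the theorems of Jarn\'ik and Andrews. Proposition~\ref{prop:shift} is a form of the monotonicity of the superdifferential of a semiconcave function. The two polynomials in~\eqref{eq:res} are two of the three quadratic forms of a Bhargava cube~\cite{Bhargava}. Constructing integer polynomials with prescribed local behavior from a measure estimate and Minkowski's theorem is a method of metric Diophantine approximation; see Beresnevich et al.~\cite{BBG}.

Section~\ref{sec:pre} contains definitions and a counting result for quadratic polynomials. Section~\ref{sec:structure} describes the structure of breakpoints. Section~\ref{sec:special} treats the two special cases, and Section~\ref{sec:general} treats the general case.

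\section{Preliminaries}\label{sec:pre}

All constants implied by $O$, $\Omega$, and $\Theta$ are absolute. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for its maximum norm.

\subsection{Parametric biobjective programming}

We use the terminology of~\cite{YNR} and assume a bounded feasible set.

\begin{definition}[\textbf{Parametric Biobjective Linear Program}]
Let $X\subseteq\R^n$ be a nonempty polytope. A PBLP consists of the biobjective programs
\begin{equation*}
\min_{x\in X}\ \bigl(c_1x+\lambda d_1x,\ c_2x+\lambda d_2x\bigr)^\top,\qquad \lambda\geq0. \tag{$\pblp(\lambda)$}
\end{equation*}
The cases $d_2=0$ and $d_2=d_1$ are denoted by $\pblp^1$ and $\pblp^2$. For a positive integer $U$, the program has \emph{height at most $U$} if $c_1x,c_2x,d_1x,d_2x\in\Z\cap[-U,U]$ for every vertex $x$ of $X$.
\end{definition}

For example, a program over a $0/1$ polytope with integer coefficients in $[-W,W]$ has height at most $nW$. An \emph{extreme nondominated image} of $\pblp(\lambda)$ is a nondominated vertex of its image polygon.

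\begin{definition}
A \emph{solution set} of $\pblp(\lambda)$ is a subset of $X$ that contains a preimage of each extreme nondominated image. A solution set of the PBLP is a set that is a solution set of $\pblp(\lambda)$ for all $\lambda\geq0$. In both cases, \emph{minimal} means of minimum cardinality. A value $\lambda>0$ is a \emph{breakpoint} if $\pblp(\lambda-\varepsilon)$ and $\pblp(\lambda+\varepsilon)$ have no common minimal solution set for all sufficiently small $\varepsilon>0$.
\end{definition}

\subsection{Weighted sums as bilinear polynomials}

Put $s=\lambda/(1+\lambda)\in[0,1)$. The weighted sum of the objectives with weights $(t,1-t)$, divided by $1+\lambda$, is
\[
\varphi_x(s,t)=(1-s)\bigl(t\,c_1x+(1-t)\,c_2x\bigr)+s\bigl(t\,d_1x+(1-t)\,d_2x\bigr).
\]
We identify a polynomial $u=u_0+u_1s+u_2t+u_3st$ with $(u_0,u_1,u_2,u_3)\in\R^4$. For $z\in\R^2$, we have
\begin{equation}\label{eq:taylor}
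u\bigl(z+(\sigma,\tau)\bigr)=u(z)+\nabla u(z)\cdot(\sigma,\tau)+u_3\sigma\tau,
\end{equation}
and the linear map $u\mapsto(u(z),\nabla u(z),u_3)$ has determinant $1$.

A \emph{$U$-family} is a nonempty set $\Phi\subseteq\Z^4\cap[-U,U]^4$ of such polynomials. If a PBLP has height at most $U$, then the polynomials $\varphi_x$ of its vertices form a $4U$-family. Conversely, every $U$-family arises from a PBLP of height at most $4U$: let $X$ be a standard simplex with one vertex per polynomial, and use the values of the polynomial at the corners of $[0,1]^2$ as objective coefficients. For the general PBLP, we may therefore work with $U$-families.

Let $F=\min_{\varphi\in\Phi}\varphi$. A polynomial $\varphi\in\Phi$ is \emph{active} at $z$ if $\varphi(z)=F(z)$, and $\Phi(z)$ is the set of these polynomials. It is \emph{essential} if it is the only active polynomial at some point of $(0,1)^2$. Let $A(s)$ be the set of polynomials that are active on $\{s\}\times I$ for some nondegenerate interval $I\subseteq[0,1]$. This condition is semialgebraic in $s$, so $A(s)$ changes only finitely often and has one-sided limits $A(s^-)$ and $A(s^+)$.

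\begin{proposition}\label{prop:dictionary}
Let $\Phi$ be the family of a PBLP. A value $\lambda>0$ is a breakpoint if and only if $A(s^-)\neq A(s^+)$. The size of a minimal solution set of the PBLP is the number of essential polynomials.
\end{proposition}
\begin{proof}
An image is extreme nondominated if and only if it minimizes the weighted sum on a nondegenerate interval of weights (cf.~\cite{PGE}). These images thus correspond to the restrictions $\varphi(s,\cdot)$ with $\varphi\in A(s)$. For all but finitely many $s$, distinct members of $\Phi$ have distinct restrictions. For such $s$, the preimage of the image belonging to $\varphi\in A(s)$ is a face of $X$ all of whose vertices have the polynomial $\varphi$. Hence it equals $X_\varphi=\{x\in X:\varphi_x=\varphi\}$. The minimal solution sets of $\pblp(\lambda)$ are then obtained by choosing one point from each of the disjoint sets $X_\varphi$, $\varphi\in A(s)$. This proves the first claim. It also shows that every solution set of the PBLP meets $X_\varphi$ for each essential $\varphi$.

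Points with only one active polynomial are dense, so some essential polynomial is active at every point of $[0,1]^2$. Each extreme nondominated image is the only optimal image for some weight. Therefore one point from $X_\varphi$ for each essential $\varphi$ suffices.
\end{proof}

From now on, we also call $s\in(0,1)$ a breakpoint if $A(s^-)\neq A(s^+)$.

\subsection{Quadratic polynomials with a given discriminant}

Let $H\geq1$, and let $\Delta$ be a positive integer with $\Delta\equiv0,1\pmod 4$. Let $r_H(\Delta)$ be the number of integer polynomials $\alpha s^2+\beta s+\gamma$ with $|\alpha|\leq H$ and $\beta^2-4\alpha\gamma=\Delta$ that have a root in $[0,1]$. Write $\Delta=Ef^2$, where $E=1$ or $E$ is a fundamental discriminant, and let $\chi_E$ be the Kronecker character. We define
\[
\kappa(\Delta)\coloneqq
\begin{cases}
f^{1/4}\bigl(1+L(1,\chi_E)\bigr)&\text{if }E>1,\\
f^{1/4}\log(3H)&\text{if }E=1.
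\end{cases}
\]
Note that $\kappa(\Delta)\geq1$ and $\kappa(m^2\Delta)=m^{1/4}\kappa(\Delta)$.

We use two published results. Let $n_\Delta(\alpha)$ be the number of residues $\beta$ modulo $2\alpha$ with $\beta^2\equiv\Delta\pmod{4\alpha}$. Zagier~\cite[Proposition~3]{Zagier} shows that, for $\operatorname{Re}z>1$ and with the M\"obius function $\mu$,
\begin{equation}\label{eq:zagier}
\zeta(2z)\sum_{\alpha\geq1}\frac{n_\Delta(\alpha)}{\alpha^{z}}=\zeta(z)L(z,\chi_E)\sum_{de\mid f}\mu(d)\chi_E(d)\,d^{-z}e^{1-2z}.
\end{equation}
Moreover, the moments of $L(1,\chi_E)$ over fundamental discriminants are bounded; see Granville and Soundararajan~\cite{GS}. We need only
\begin{equation}\label{eq:moment}
\sum_{1<E\leq y}L(1,\chi_E)^3=O(y).
\end{equation}

\begin{proposition}\label{prop:quadratics}
For $\Delta\leq H$ and $y\geq1$, we have
\[
r_H(\Delta)=O\bigl(H\kappa(\Delta)\bigr)\qquad\text{and}\qquad\sum_{\Delta'\leq y}\kappa(\Delta')^3=O\bigl(y+y^{7/8}\log^3(3H)\bigr).
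\]
\end{proposition}
\begin{proof}
There are $O(\sqrt\Delta)$ polynomials with $\alpha=0$. If $\alpha\neq0$ and $s\in[0,1]$ is a root, then $\beta=\pm\sqrt\Delta-2\alpha s$ lies in one of two intervals of length $2|\alpha|$. Hence $r_H(\Delta)\leq8\sum_{1\leq\alpha\leq H}n_\Delta(\alpha)+O(\sqrt\Delta)$.

Let $I(y)=\sum_{m\geq1}\chi_E(m)\lfloor y/m\rfloor$ be the summatory function of the non-negative coefficients of $\zeta(z)L(z,\chi_E)$. Comparing coefficients in~\eqref{eq:zagier} gives
\[
\sum_{1\leq\alpha\leq H}n_\Delta(\alpha)\leq\sum_{de\mid f}e\,I\bigl(H/(de^2)\bigr).
\]
If $E>1$, then sums of $\chi_E$ over intervals are at most $E$ in absolute value. Splitting the sum at $m=\sqrt{Ey}$ yields $I(y)=yL(1,\chi_E)+O(\sqrt{Ey})$. As $E\leq H$, each term on the right is $O(H(1+L(1,\chi_E)))$. If $E=1$, each term is at most $H\log(3H)$. There are $O(f^{1/4})$ terms by the divisor bound, which proves the first claim.

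By~\eqref{eq:moment}, the non-squares contribute $O(\sum_f f^{3/4}y/f^2)=O(y)$ to the second sum. The squares contribute $\sum_{f\leq\sqrt y}f^{3/4}\log^3(3H)=O(y^{7/8}\log^3(3H))$.
\end{proof}

\section{The structure of breakpoints}\label{sec:structure}

In this section, $\Phi$ is a $U$-family. The following points take over the role that extreme weights play in~\cite{YNR}.

\begin{definition}[\textbf{Node}]
A point $z\in(0,1)^2$ is a \emph{node} if the gradients $\nabla\varphi(z)$, $\varphi\in\Phi(z)$, do not lie on a common line. A node is \emph{simple} if exactly three polynomials are active and their derivatives $\partial_t\varphi(z)$ are pairwise distinct. The \emph{abscissa} of $z=(s,t)$ is $s$.
\end{definition}

\begin{proposition}\label{prop:nodes}
Let $s^*\in(0,1)$.
\begin{enumerate}[label=\roman*.]
\item If $\varphi$ lies in exactly one of $A(s^{*-})$ and $A(s^{*+})$, then $\varphi$ is active at a node $(s^*,t^*)$, or at a point $(s^*,t^*)$ such that $t^*\in\{0,1\}$ and $F(\cdot,t^*)$ has a kink at $s^*$.
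\item If $s^*$ is the abscissa of a simple node, then $s^*$ is a breakpoint.
\end{enumerate}
In particular, all but $O(U)$ breakpoints are abscissae of nodes.
\end{proposition}
\begin{proof}
i. The set $I$ of all $t\in[0,1]$ with $\varphi\in\Phi(s^*,t)$ is nonempty by compactness. It is a closed interval because $F(s^*,\cdot)$ is concave. Suppose that $\{s^*\}\times I$ contains no point of the two stated types. We show that $\varphi$ lies in both limits or in neither.

First, let $I$ be nondegenerate, and let $\psi$ be active at $(s^*,t)$ for an interior point $t$ of $I$. Then $\psi(s^*,\cdot)=\varphi(s^*,\cdot)$. We claim that $\partial_s\psi=\partial_s\varphi$ at both end points of $I$. At an end point in $\{0,1\}$, this holds because there is no kink. At an end point in $(0,1)$, the active gradients lie on a line on which the second coordinate is not constant, so it follows from $\partial_t\psi=\partial_t\varphi$. The claim implies $\psi=\varphi$. Thus $\varphi$ is the only active polynomial at $(s^*,t)$ and lies in both limits.

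Now let $I=\{t^*\}$ and $z=(s^*,t^*)$. If $t^*=0$, then all members of $\Phi(z)$ agree on the line $t=0$, and some $\psi\in\Phi(z)$ has $\partial_t\psi(z)<\partial_t\varphi(z)$. Hence $\psi<\varphi$ for $t>0$ and $s$ near $s^*$, and $\varphi$ lies in neither limit. The case $t^*=1$ is symmetric.

If $0<t^*<1$, put $(\sigma,\tau)=(s,t)-z$. Since $I=\{t^*\}$, the numbers $a_\psi=\partial_t(\psi-\varphi)(z)$, $\psi\in\Phi(z)$, take both signs. Since $z$ is not a node, there are $\gamma$ and $b_\psi$ with
\[
\psi-\varphi=a_\psi(\tau-\gamma\sigma)+b_\psi\sigma\tau\qquad\text{for all }\psi\in\Phi(z).
\]
Let $\sigma\neq0$ be small. If $\gamma=0$, then $\varphi$ can be active only for $\tau=0$, so it lies in neither limit. If $\gamma\neq0$, then $\varphi$ can be active only for $\tau=\gamma\sigma+O(\sigma^2)$. There, $\sigma\tau$ has the sign of $\gamma$, and only members of $\Phi(z)$ can be active. The substitution $\tau=\gamma\sigma/(1-\theta\sigma)$ gives $\psi-\varphi=\sigma\tau(a_\psi\theta+b_\psi)$. Thus $\varphi\in A(s^*+\sigma)$ if and only if the inequalities $\gamma(a_\psi\theta+b_\psi)\geq0$ hold on a nondegenerate interval of $\theta$. This condition does not depend on $\sigma$.

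ii. Let $\varphi$, $\varphi+u$, and $\varphi+v$ be active at the node $z$, with $\partial_tu(z)>0>\partial_tv(z)$. For $s$ near $s^*$, the polynomial $\varphi$ is active exactly on or above the curve $u=0$ and on or below the curve $v=0$. These curves cross transversally at $z$, so $\varphi$ lies in exactly one limit.

The last statement holds because $F(\cdot,0)$ and $F(\cdot,1)$ are concave with integer slopes in $[-2U,2U]$.
\end{proof}

\begin{example}
Minimize $\bigl(x_1+(1-\lambda)x_2,\ -\lambda x_1+(1+\lambda)x_2\bigr)^\top$ subject to $x_1,x_2\geq0$ and $x_1+x_2\leq1$. Here $\Phi=\{0,\ t-s,\ 1-2st\}$, and $s=t=1/\sqrt2$ is a simple node. The solution $x=0$ leaves the minimal solution set at the irrational breakpoint $\lambda=1+\sqrt2$.
\end{example}

For polynomials $u,v\in\R^4$, put $p_{ij}=u_iv_j-u_jv_i$ and define the \emph{resultants}
\begin{equation}\label{eq:res}
\begin{aligned}
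R(s)&\coloneqq u\,\partial_tv-v\,\partial_tu=p_{02}+(p_{03}+p_{12})s+p_{13}s^2,\\
\tilde R(t)&\coloneqq u\,\partial_sv-v\,\partial_su=p_{01}+(p_{03}-p_{12})t+p_{23}t^2.
\end{aligned}
\end{equation}
Let $z=(s,t)$ be a common zero of $u$ and $v$, and let $J=\det(\nabla u(z),\nabla v(z))$. Then $R(s)=\tilde R(t)=0$ and $R'(s)=-\tilde R'(t)=J$. Hence both resultants have discriminant $J^2$. We call $z$ \emph{transversal} if $J\neq0$.

\begin{remark}\label{rem:res}
We record three consequences.
\begin{enumerate}[label=\roman*.]
\item The transversal common zeros depend only on the span of $u$ and $v$. There are at most two, since $s$ is a root of $R\neq0$ and determines $t$.
\item If $u,v\in\Z^4$ and $z$ is transversal, then $J^2$ is a positive integer. Hence three non-collinear active gradients at a node span a triangle of area $|J|/2\geq1/2$.
\item The leading coefficient of $R$ is $p_{13}=v_3\,\partial_su(z)-u_3\,\partial_sv(z)$.
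\end{enumerate}
\end{remark}

Next, we separate the triangles of different nodes. For $\psi\in\conv\Phi(z)$, we call $\nabla\psi(z)-2Uz$ the \emph{shifted gradient} of $\psi$ at $z$. Let $G(z)$ be the polygon of all shifted gradients at $z$, and let
\[
B(z,\delta)\coloneqq\bigl\{u\in\R^4:|u(z)|\leq\delta^2/U,\ |\nabla u(z)|\leq4\delta,\ |u_3|\leq2U\bigr\}.
\]
This set has volume $O(\delta^4)$.

\begin{proposition}\label{prop:shift}
Let $\psi\in\conv\Phi(z)$ and $\psi'\in\conv\Phi(z')$ have shifted gradients $g$ and $g'$ with $|g-g'|\leq\delta$. Then $|z-z'|\leq\delta/U$ and $\psi'-\psi\in B(z,\delta)$. In particular, the polygons $G(z)$, $z\in[0,1]^2$, are pairwise disjoint subsets of $[-4U,4U]^2$.
\end{proposition}
\begin{proof}
Let $u=\psi'-\psi$ and $e=z'-z$. We have $u(z)\geq0\geq u(z')$. By~\eqref{eq:taylor},
\[
0\leq u(z)\leq u(z)-u(z')=(g-g')\cdot e-2U|e|^2+(\psi_3+\psi_3')e_1e_2\leq\delta|e|-U|e|^2.
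\]
Thus $|e|\leq\delta/U$ and $|u(z)|\leq\delta^2/U$. Moreover, $\nabla u(z)=\nabla\psi'(z)-\nabla\psi'(z')+g'-g+2Ue$ has norm at most $U|e|+\delta+2U|e|\leq4\delta$. Disjointness is the case $\delta=0$.
\end{proof}

Together with Remark~\ref{rem:res}.ii, this shows that there are $O(U^2)$ nodes.

\section{The two special cases}\label{sec:special}

\begin{theorem}\label{thm:special}
For $j=1,2$, the maximum number of breakpoints of a $\pblp^j$ of height at most $U$ is $\Theta(U^{4/3})$. The lower bound is attained with a unit cube as the feasible set.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The triobjective image $Y=\{(c_1x,c_2x,d_1x):x\in X\}$ is a lattice polytope in $[-U,U]^3$. As in~\cite{YNR}, the weighted sum is the linear function on $Y$ given by $w=(t,1-t,\lambda t)$ for $j=1$ and by $w=(t,1-t,\lambda)$ for $j=2$. At a node, three affinely independent points of $Y$ minimize this function. Hence $w$ is normal to a two-dimensional face. Let $\nu$ be the primitive integer vector in the direction of $w$. The face has area at least $|\nu|/2$, and $\lambda=\nu_3/\nu_1$ or $\lambda=\nu_3/(\nu_1+\nu_2)$, respectively.

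Distinct values of $\lambda$ give distinct faces, and the two-dimensional faces have total area at most $24U^2$. Thus $O(U^{4/3})$ values arise from a normal with $|\nu|>U^{2/3}$. The other values are fractions with numerator and denominator at most $2U^{2/3}$. Proposition~\ref{prop:nodes} now gives the bound.

\emph{Lower bound.} Let $\mathcal L$ be a finite set of integer triples $(a,b,c)$ with $b\neq0$, and let $X=[0,1]^{\mathcal L}$. For $j=1$, give the variable of $(a,b,c)$ the coefficients $(c,b,a)$ in $(c_1,c_2,d_1)$, and put $\tau=(1-t)/t$. For $j=2$, use the coefficients $(b+c,c,a)$, and put $\tau=t$. In both cases, the weighted cost of the variable is a positive multiple of $a\lambda+b\tau+c$ for $0<t<1$. Each cell in the arrangement of the lines $a\lambda+b\tau+c=0$ therefore has a unique optimal vertex, which is optimal only on the closure of the cell. If two lines cross at $(\lambda,\tau)\in(0,1)^2$, then this is the leftmost point of some cell, and $\lambda$ is a breakpoint.

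Let $n$ be large, and let $p/q\in(0,1)$ be a reduced fraction with $n^2/2<q\leq n^2$. For $0<r<q$, consider the lattice $\{(a,b)\in\Z^2:ap+br\equiv0\pmod q\}$, which has determinant $q$. Put $k=\sqrt q/3$. If the lattice has a nonzero vector of maximum norm at most $k$, then it has one with $1\leq b\leq k$. For a given $b$, the entry $a$ must be one of at most $3k/\gcd(b,q)$ multiples of $\gcd(b,q)$, and each of them admits $\gcd(b,q)$ residues $r$. Thus at most $3k^2=q/3$ values of $r$ admit such a vector.

For at least $q/2$ values of $r$, Minkowski's second theorem therefore gives two independent lattice vectors of maximum norm at most $q/k\leq3n$. Both have $b\neq0$ since $3n<q$. With $c=-(ap+br)/q$, we obtain a pair of triples in $[-6n,6n]^3$ whose lines cross at $(p/q,r/q)$. The pairs for different $r$ are disjoint.

Now put each integer triple in $[-6n,6n]^3$ with $b\neq0$ into $\mathcal L$ independently with probability $1/n$. Each of the $\Omega(n^4)$ fractions $p/q$ is a breakpoint with probability at least $1-(1-n^{-2})^{n^2/4}>1/5$. So with probability at least $1/9$, at least a tenth of them are breakpoints. By Markov's inequality, $|\mathcal L|=O(n^2)$ with probability at least $9/10$. Hence some instance has height $O(n^3)$ and $\Omega(n^4)$ breakpoints.
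\end{proof}

\begin{remark}
For fixed $\lambda$, the extreme nondominated images have distinct values of $c_2x$ if $j=1$ and of $c_1x-c_2x$ if $j=2$, so there are $O(U)$ of them. Consequently, every instance that needs $\Omega(U^{3/2})$ solutions has a breakpoint at which $\Omega(U^{1/6})$ solutions enter simultaneously. The coincidences observed in~\cite{YNR} are unavoidable in such instances.
\end{remark}

\section{The general case}\label{sec:general}

We now allow arbitrary $d_1$ and $d_2$. We first count solutions and then prove the two bounds on the number of breakpoints.

\subsection{The size of a minimal solution set}

Both lower bounds in this section use the following way of combining families.

\begin{proposition}\label{prop:glue}
Let $\Phi_1,\dots,\Phi_N$ be $h$-families whose simple nodes have, in total, $k\geq0$ distinct abscissae. Then there is an $O(Nh)$-family with at least $N^2$ essential polynomials and at least $Nk$ breakpoints.
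\end{proposition}
\begin{proof}
Choose an integer $Q=O(\sqrt N)$ for which there are $N$ reduced fractions $s_1,\dots,s_N\in(0,1)$ with denominators in $(Q/2,Q]$. Their mutual distances are at least $Q^{-2}$. For $s_i=p/q$, choose integers $p',q'$ with $p'q-pq'=1$ and $100Q\leq q'\leq101Q$. The intervals $I_i=[p/q,p'/q']\subset(0,1)$ have length at most $Q^{-2}/50$ and are disjoint. The polynomials $l_i^0(s)=p'-q's$ and $l_i^1(s)=qs-p$ form a basis of the integer polynomials of degree at most one. Their sum $l_i$ is positive on $I_i$, and $l_i^1/l_i$ maps $I_i$ diffeomorphically onto $[0,1]$.

Let $z_{ij}=(s_i,s_j)$. The four products $l_i^e(s)\,l_j^{e'}(t)$, $e,e'\in\{0,1\}$, form a basis of $\Z^4$. Each has coefficients $O(Q^2)$, and its value at $z$ is $O\bigl(Q^2(|z-z_{ij}|+Q^{-2})^2\bigr)$. For $\varphi\in\Phi_j$, the polynomial
\[
\varphi^{ij}(s,t)\coloneqq l_i(s)\,l_j(t)\,\varphi\Bigl(\frac{l_i^1(s)}{l_i(s)},\frac{l_j^1(t)}{l_j(t)}\Bigr)
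\]
has integer coordinates $O(h)$ in this basis. Let $M=KhQ^2$ for a large constant $K$, and obtain $b_{ij}\in\Z^4$ by rounding the coordinates of $M(|z_{ij}|^2-2z_{ij}\cdot z)$ in the same basis. Let $\Phi$ be the union of the $N^2$ blocks $\{b_{ij}+\varphi^{ij}:\varphi\in\Phi_j\}$. It is an $O(Nh)$-family.

At a point $z$, every member of block $(i,j)$ has the value
\[
-M|z|^2+M|z-z_{ij}|^2+O\bigl(hQ^2(|z-z_{ij}|+Q^{-2})^2\bigr),
\]
where the implied constant does not depend on $K$. A point of $I_i\times I_j$ is within $Q^{-2}/25$ of $z_{ij}$ and at least $Q^{-2}/2$ away from every other $z_{i'j'}$. For large $K$, all members of block $(i,j)$ are therefore strictly smaller on $I_i\times I_j$ than all members of other blocks. Hence the blocks are disjoint, and each contains an essential polynomial.

Simple nodes are preserved by reparametrizing $s$ and $t$ separately, multiplying by a common positive function, and adding a common function. So every simple node of $\Phi_j$ has a copy in $I_i\times I_j$. By Proposition~\ref{prop:nodes}.ii, each $I_i$ contains at least $k$ breakpoints.
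\end{proof}

\begin{theorem}\label{thm:solutions}
The maximum size of a minimal solution set of a PBLP of height at most $U$ is $\Theta(U^2)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:glue} with $h=1$ and $\Phi_j=\{0\}$.

For the upper bound, we count the essential polynomials of a $U$-family. They are vertices of $\conv\Phi$, so a line in $\R^4$ contains at most two of them. Each of them lies in $A(0^+)$ or enters $A(s)$ at a breakpoint. By Proposition~\ref{prop:nodes}, it is active at a node or on a side of $[0,1]^2$.

If $\varphi$ is active somewhere on a given side, then its restriction to that side is determined by its slope along the side. There are $O(U)$ choices for this slope and $O(U)$ choices for $\varphi_3$, and together they confine $\varphi$ to a line. So the sides account for $O(U^2)$ essential polynomials.

Suppose that there are $m$ distinct active gradients at a node $z$. Active polynomials with the same gradient lie on a line, so at most $2m$ essential polynomials are active at $z$. A triangulation using all $m$ gradients has at least $m-2\geq m/3$ triangles. Remark~\ref{rem:res}.ii gives $m\leq6\area G(z)$, and these areas sum to $O(U^2)$ by Proposition~\ref{prop:shift}.
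\end{proof}

\subsection{The upper bound on the number of breakpoints}

We begin with a bound on the long facets of a lattice polytope. For a linear function $\ell$, the \emph{$\ell$-width} of a compact set is the difference between the maximum and the minimum of $\ell$ on it.

\begin{proposition}\label{prop:facets}
Let $P\subset\R^3$ be a lattice polytope with volume $V>0$ and $\ell$-width at most $W$. For $a>0$, the number of facets of $\ell$-width at least $a$ is $O\bigl(V^{1/3}(W/a)^{2/3}\bigr)$.
\end{proposition}
\begin{proof}
A lattice tetrahedron has volume at least $1/6$. Triangulating $P$ shows that it has $O(V)$ facets. We may therefore assume $1\leq W/a\leq V$. By summing over dyadic ranges, it suffices to count the facets with $\ell$-width in $[a,2a)$.

The planes on which $\ell\in(a/2)\Z$ cut $P$ into $O(W/a)$ slabs, and each of these facets meets both boundary planes of some slab. Let slab $j$ have volume $V_j$ and be crossed in this way by $n_j$ of the facets. We show that $n_j=O(1+V_j^{1/3})$. The claim then follows from H\"older's inequality and $W/a\leq V$.

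Assume $n_j\geq100$. The middle plane of the slab meets $P$ in a polygon $M$ with $a\cdot\area M=O(V_j)$, and it meets the $n_j$ facets in distinct edges of $M$. Apply a volume-preserving affine map after which the third coordinate is $\ell$ minus its value on the middle plane, and the perimeter $L$ of $M$ satisfies $L^2=O(\area M)$. This is possible by John's ellipsoid theorem.

Order the $n_j$ edges cyclically. For two consecutive ones, let $\theta>0$ be the angle through which the outer normal turns from the first to the second. Let $l$ be the length of the boundary arc that begins with the first edge and ends with the second. The angles sum to $2\pi$ and the lengths sum to at most $2L$. Hence some pair has $\theta\leq6\pi/n_j$ and $l\leq6L/n_j$.

Let $f$ and $f'$ be the affine functions that vanish on the two corresponding facets, are non-negative on $P$, and have unit gradient within the middle plane. Both are at most $\theta l$ on the arc. Each of the two facets extends at least $a/4$ and at most $2a$ to either side of the middle plane. As $f,f'\geq0$ on $P$, it follows that $f,f'\leq9\theta l$ on both facets. Thus the two facets lie in a parallelepiped of volume
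\[
4a\,\frac{(9\theta l)^2}{\sin\theta}=O(a\theta l^2)=O(V_j/n_j^3).
\]
It contains the image of a lattice tetrahedron, so $n_j^3=O(V_j)$.
\end{proof}

Let $\Phi$ be a $U$-family. For each node $z$, fix a triple $T(z)\subseteq\Phi(z)$ with non-collinear gradients. The \emph{triangle of $z$} is the convex hull of the three shifted gradients. By Proposition~\ref{prop:shift}, the triangles are pairwise disjoint and lie in $[-4U,4U]^2$. Disjointness alone does not limit the number of long thin triangles, but integrality does.

\begin{proposition}\label{prop:long}
For $a\geq1$, the number of nodes whose triangle has diameter at least $a$ is $O(U^2a^{-2/3})$.
\end{proposition}
\begin{proof}
By summing over dyadic ranges, we may consider only nodes whose triangle has diameter in $[a,2a)$, where $a\leq12U$. For a set $\N$ of such nodes, let $P(\N)=\conv\bigcup_{z\in\N}T(z)\subset\R^4$. We call $\N$ \emph{flat} if $\dim P(\N)\leq3$.

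\emph{Step 1: Flat sets.} Let $\N$ be flat, let the union of its triangles have diameter at most $\delta\geq a$, and let $P(\N)$ lie in a four-dimensional lattice polytope of volume $V$. We claim that
\begin{equation}\label{eq:flat}
|\N|=O\bigl(V^{1/3}(\delta/a)^{2/3}\bigr).
\end{equation}
Since $V\geq1/24$, we may ignore $O(1)$ nodes. By Remark~\ref{rem:res}.i, an affine plane in $\R^4$ contains $T(z)$ for at most two nodes. We may thus assume $\dim P(\N)=3$. The four-dimensional polytope contains a lattice pyramid over $P(\N)$. Hence the volume of $P(\N)$, relative to the lattice in its affine hull, is at most $4V$.

For $z\in\N$, the linear function $u\mapsto u(z)$ attains its minimum over $P(\N)$ on $T(z)$. These functions are pairwise non-proportional, so at most one of them is constant on $P(\N)$. For every other node, $T(z)$ lies in a facet, and each facet is used at most twice.

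Fix $z_0\in\N$. By Proposition~\ref{prop:shift}, $P(\N)$ lies in a translate of $B(z_0,\delta)$. It therefore has width $O(\delta)$ for each of the three linear functions
\[
u\mapsto\partial_su(z_0),\qquad u\mapsto\partial_tu(z_0),\qquad u\mapsto(\delta/U)\,u_3.
\]
For $z\in\N$, some difference $u$ of two members of $T(z)$ has $|\nabla u(z)|\geq a$. Since $|z-z_0|\leq\delta/U$, we have $|\nabla u(z)-\nabla u(z_0)|\leq(\delta/U)|u_3|$. So one of the three functions has absolute value at least $a/3$ at $u$. Three applications of Proposition~\ref{prop:facets} give~\eqref{eq:flat}.

\emph{Step 2: A subdivision into squares.} Mark one point in each triangle. A node \emph{belongs} to a square if its mark lies in the square. Start with a half-open axis-parallel square that contains $[-4U,4U]^2$ and has side $2^ka=\Theta(U)$ for an integer $k\geq0$. Split a square into four as long as its side exceeds $a$ and its set of nodes is not flat.

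The triangles belonging to a square of side $\delta\geq a$ lie in a set of diameter at most $6\delta$. By Proposition~\ref{prop:shift}, the polytope of its nodes has volume $O(\delta^4)$. For a final square of side $\delta$ with a flat set of nodes, apply~\eqref{eq:flat} with the polytope of the parent square, or with $[-U,U]^4$ if there is no parent. This gives
\[
O\bigl(\delta^{4/3}(\delta/a)^{2/3}\bigr)=O(\delta^2a^{-2/3})
\]
nodes. Every other final square has side $a$. In Step~3, we show that it has $O(a^{4/3})$ nodes, which is the same bound. Since the areas of the final squares sum to $O(U^2)$, this completes the proof.

\emph{Step 3: Non-flat squares of side $a$.} Let $\N$ be the set of nodes of such a square. Each triangle has extent at least $a/\sqrt2$ in one of the two coordinates. In that coordinate, there is a gap of more than $a/3$ between two consecutive vertices. The gap contains a closed strip of width $a/6$ bounded by multiples of $a/6$, and we assign the triangle to this strip. Every vertex of the triangle lies on a side that crosses the strip. Only $O(1)$ strips occur, so we fix one.

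The triangles assigned to the strip are disjoint, so they meet both boundary lines in the same order. A \emph{run} is a set of nodes that are consecutive in this order. On each boundary line, take the shortest interval that contains the intersections with the triangles of the run. The \emph{spread} of the run is the sum of the two lengths. It is $O(a)$.

We show that the polytope of a run of spread $\delta$ has volume $O(a\delta^3)$. Fix a node $z_0$ of the run and $\psi^1,\psi^2\in\conv T(z_0)$ whose shifted gradients lie on the first and the second boundary line. Let $z$ be any node of the run. Each member of $T(z)$ is an affine combination, with coefficients $O(1)$, of two elements of $\conv T(z)$ whose shifted gradients lie on the two lines. By Proposition~\ref{prop:shift}, these elements lie in $\psi^1+B(z_0,\delta)$ and $\psi^2+B(z_0,\delta)$. Hence, for a constant $K$, the polytope lies in
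\[
\psi^1+[-K,K]\,(\psi^2-\psi^1)+K\,B(z_0,\delta).
\]
The polynomial $\psi^2-\psi^1$ vanishes at $z_0$ and has gradient $O(a)$ there. In the coordinates $(u(z_0),\nabla u(z_0),u_3)$, the displayed set thus lies in the product of an interval of length $O(\delta^2/U)$, a rectangle with sides $O(a)$ and $O(\delta)$, and an interval of length $O(U)$. Its volume is $O(a\delta^3)$.

Now cut the ordered sequence greedily into maximal flat runs. Each run except the last becomes non-flat when the next node is added. Let $\delta_i$ be the spread of the $i$-th extended run. By~\eqref{eq:flat}, applied with diameter $6a$ and volume $O(a\delta_i^3)$, the $i$-th run has $O(a^{1/3}\delta_i)$ nodes. The extended runs $i$ and $i+2$ are disjoint, so $\sum_i\delta_i=O(a)$. These runs therefore have $O(a^{4/3})$ nodes in total. For the last run, apply~\eqref{eq:flat} with the four-dimensional polytope $P(\N)$, which has volume $O(a^4)$. This again gives $O(a^{4/3})$ nodes.
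\end{proof}

\begin{theorem}\label{thm:upper}
A PBLP of height at most $U$ has $O(U^{16/9})$ breakpoints.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:nodes}, it suffices to count the distinct abscissae of the nodes of a $U$-family. Since the triangles are disjoint, $O(U^{16/9})$ of them have area more than $U^{2/9}/2$. By Proposition~\ref{prop:long}, $O(U^{16/9})$ of them have diameter at least $U^{1/3}$.

For any other node $z$, write $T(z)=\{\varphi,\varphi+u,\varphi+v\}$. Its abscissa is a root of the resultant $R$ of $u$ and $v$. By Remark~\ref{rem:res}, the discriminant of $R$ lies in $[1,U^{4/9}]$, and $|p_{13}|\leq H\coloneqq4U^{4/3}$. By Proposition~\ref{prop:quadratics} and $\kappa\leq\kappa^3$, the number of roots of such polynomials is at most
\[
2\sum_{\Delta\leq U^{4/9}}r_H(\Delta)=O\bigl(HU^{4/9}\bigr)=O(U^{16/9}).\qedhere
\]
\end{proof}

\subsection{The lower bound on the number of breakpoints}

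We construct $O(h)$-families with $\Omega(h^{4/3})$ simple nodes close to a line, in such a way that their abscissae avoid a large prescribed set. Proposition~\ref{prop:glue} then combines $h^2$ of these families.

Let $h$ be a large integer and $\eta=h^{-4/3}$. A \emph{frame} is a triple $\omega=(s_0,\mu,\nu)\in\mathcal F\coloneqq[1/4,1/2]^3$. It consists of the line $t=\mu s+\nu$ and the point $z_\omega=(s_0,t_0)$ on it, where $t_0=\mu s_0+\nu$. We use the local coordinates
\[
\sigma=(s-s_0)/\eta,\qquad\rho=(t-\mu s-\nu)/\eta^2.
\]
By~\eqref{eq:taylor}, every $u\in\R^4$ can be written as
\begin{equation}\label{eq:local}
u=h\eta^2\bigl(\xi_0+\xi_1\sigma+\xi_2\rho+\xi_3(\mu\sigma^2+\eta\sigma\rho)\bigr),
\end{equation}
where
\[
\xi(u)=(\xi_0,\xi_1,\xi_2,\xi_3)=\Bigl(h^{5/3}u(z_\omega),\ \ h^{1/3}(\partial_su+\mu\,\partial_tu)(z_\omega),\ \ \partial_tu(z_\omega)/h,\ \ u_3/h\Bigr).
\]
The linear map $\xi$ depends on $\omega$ and has determinant $1$.

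\begin{proposition}\label{prop:short}
Let $0<\varepsilon\leq1$. The frames for which some $u\in\Z^4\setminus\{0\}$ satisfies $\|\xi(u)\|\leq\varepsilon$ have measure $O(\varepsilon^2+h^{-2/3}\log^2h)$.
\end{proposition}
\begin{proof}
We use $(s_0,t_0,\mu)$ as variables, which preserves the measure. Fix $u\in\Z^4\setminus\{0\}$, let $\mathcal F_u$ be the set of frames with $\|\xi(u)\|\leq\varepsilon$, and put $y=\partial_tu(z_\omega)=u_2+u_3s_0$. On $\mathcal F_u$, we have
\begin{equation}\label{eq:short}
|u(z_\omega)|\leq\varepsilon h^{-5/3},\qquad|\partial_su(z_\omega)+\mu y|\leq\varepsilon h^{-1/3},\qquad|y|\leq h,\qquad|u_3|\leq h.
\end{equation}
As $\|u\|\geq1$ and $h$ is large, this gives $\|u\|=O(|y|+|u_3|)=O(h)$. Moreover, the integer $d=u_1u_2-u_0u_3$ satisfies
\begin{equation}\label{eq:det}
d=y\,\partial_su(z_\omega)-u_3\,u(z_\omega)=-\mu y^2+O\bigl(h^{-1/3}|y|+h^{-2/3}\bigr).
\end{equation}

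\textbf{Case 1: $d\neq0$.} Then $y^2=\Omega(|d|)$ by~\eqref{eq:det}. For fixed $s_0$, the first inequality in~\eqref{eq:short} confines $t_0$ to an interval of length $2\varepsilon h^{-5/3}/|y|$. For fixed $s_0$ and $t_0$, the second confines $\mu$ to an interval of length $2\varepsilon h^{-1/3}/|y|$. So $\mathcal F_u$ has measure at most $4\varepsilon^2h^{-2}\int y^{-2}\,ds_0$, where the integral is over the values of $s_0$ that occur in $\mathcal F_u$.

Consider all $u$ with $n\leq\|u\|<2n$, and let $c>0$ be a small constant. If $|u_3|<cn$, then $|y|=\Omega(n)$ and the integral is $O(n^{-2})$. Otherwise, the integral is $O(n^{-1}|d|^{-1/2})$. In the latter case, fix $u_1,u_2,u_3$. As $u_0$ takes its $O(n)$ values, $d$ runs through an arithmetic progression with difference at least $cn$. The sum of $|d|^{-1/2}$ over its nonzero terms is $O(1)$. In both cases, the integrals sum to $O(n^2)$. Summing over the powers of two $n=O(h)$ gives the total measure $O(\varepsilon^2)$.

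\textbf{Case 2: $d=0$.} Then~\eqref{eq:det} and~\eqref{eq:short} give $|\nabla u(z_\omega)|=O(h^{-1/3})$. Hence $k=|u_3|\geq1$ and $\|u\|=O(k)$. The point $z_\omega$ lies within $O(h^{-1/3}/k)$ of $(-u_2/u_3,-u_1/u_3)$, so $\mathcal F_u$ has measure $O(h^{-2/3}k^{-2})$. Since $k$ divides $u_1u_2$, there is a factorization $k=k_1k_2$ with $k_1\mid u_1$ and $k_2\mid u_2$. Each factorization allows $O(k)$ polynomials $u$. The total measure is
\[
O\Bigl(h^{-2/3}\sum_{k_1k_2\leq h}\frac1{k_1k_2}\Bigr)=O(h^{-2/3}\log^2h).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:avoid}
There is a constant $c>0$ with the following property. For every sufficiently large $h$ and every set $Z$ of at most $ch^{10/3}$ real numbers, some $O(h)$-family has at least $ch^{4/3}$ simple nodes whose abscissae are distinct and do not lie in $Z$.
\end{proposition}
\begin{proof}
Call a frame \emph{good} if $\|\xi(u)\|>\varepsilon$ for all $u\in\Z^4\setminus\{0\}$. By Proposition~\ref{prop:short}, we can fix $\varepsilon$ such that at least half of $\mathcal F$ is good for large $h$. For a good frame, the lattice $\xi(\Z^4)$ has determinant $1$, so its successive minima are at most $\varepsilon^{-3}$ by Minkowski's second theorem. Hence there is a constant $K_0$ such that every point of $\R^4$ is within $K_0$ of this lattice in the maximum norm.

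\emph{Step 1: Three polynomials for each good frame.} Let $K$ be a constant much larger than $K_0$. For a good frame $\omega$, choose $b,u,v\in\Z^4$ with
\[
\bigl\|\xi\bigl(b-100Kh(s_0^2-2s_0s)\bigr)\bigr\|\leq K_0,\quad
\|\xi(u)-K(0,0,1,0)\|\leq K_0,\quad
\|\xi(v)-K(0,1,-1,1)\|\leq K_0.
\]
We take the lexicographically first choice, so that all sets of frames below are measurable. Then $\Gamma_\omega=\{b,\,b+u,\,b+v\}$ is an $O(h)$-family.

By~\eqref{eq:local}, $u$ and $v$ divided by $Kh\eta^2$ are $\rho$ and $\sigma-\rho+\mu\sigma^2$, up to quadratic polynomials with coefficients $O(K_0/K+\eta)$. The unperturbed pair has a transversal common zero at the origin. For large $K$ and $h$, the inverse function theorem gives a transversal common zero $z_\omega^*\in(0,1)^2$ of $u$ and $v$ with $|\sigma|,|\rho|\leq1/10$, at which $\partial_tu>0>\partial_tv$. In the coordinates $(s,t)$, the determinant of the two gradients is
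\begin{equation}\label{eq:jac}
J=O\bigl((h\eta^2)^2\eta^{-3}\bigr)=O(h^{2/3}).
\end{equation}

\emph{Step 2: Frames on a common line.} Take good frames with the same $(\mu,\nu)$ whose values of $s_0$ have mutual distances at least $\eta$. We claim that each $z_\omega^*$ is a simple node of the union of their families $\Gamma_\omega$.

Add $100Khs^2$ to all polynomials and divide by $Kh\eta^2$. In the local coordinates of its own frame, each polynomial then equals $100\sigma^2$ up to an error of at most $2(1+|\sigma|+|\rho|+\sigma^2+|\sigma\rho|)$. At $z^*_\omega$, the members of $\Gamma_\omega$ have a common value less than $4$. In the coordinates of any other of the frames, $z_\omega^*$ has $|\sigma|\geq9/10$ and still $|\rho|\leq1/10$. The polynomials of that frame therefore have values greater than $70$. This proves the claim. The abscissae of these nodes differ by at least $4\eta/5$.

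\emph{Step 3: Few frames have the same resultants.} Associate with a good frame the pair $(R,\tilde R)$ of resultants of $u$ and $v$. We claim that the frames with a given pair have measure $O(\eta^4)$.

By~\eqref{eq:res}, the pair determines all $p_{ij}$ and hence the span of $u$ and $v$. This leaves at most two possibilities for $z_\omega^*$. The pair also determines the affine polynomial
\[
w=v_3u-u_3v=p_{03}+p_{13}s+p_{23}t.
\]
We have $\xi_2(w)=h(K^2+O(KK_0))$ and $\xi_1(w)=h\cdot O(KK_0)$, with implied constants independent of $K$. Thus $p_{23}\neq0$ and $|\xi_1(w)|\leq|\xi_2(w)|$, which means $|\mu+p_{13}/p_{23}|\leq\eta$. Given $z_\omega^*$ and $\mu$, the bounds $|\sigma|,|\rho|\leq1/10$ confine $s_0$ to an interval of length $\eta$ and $\nu$ to an interval of length $\eta^2$. This proves the claim.

\emph{Step 4: Avoiding $Z$.} Both resultants of a good frame have a root in $[0,1]$. Their coefficients are at most some $H=\Theta(h^2)$ in absolute value. By~\eqref{eq:jac}, their common discriminant lies in $[1,y]$ for some $y=\Theta(h^{4/3})$. Note that $y\leq H$ and $H^2y\,\eta^4=O(1)$.

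Write $R=mR_0$, where $m\geq1$ and $R_0$ has coprime integer coefficients, and let $\Delta$ be the discriminant of $R_0$. By Proposition~\ref{prop:quadratics}, the number of pairs with given $m$ and $\Delta$ is at most
\[
r_H(\Delta)\,r_H(m^2\Delta)=O\bigl(H^2m^{1/4}\kappa(\Delta)^2\bigr).
\]
For a constant $\Lambda\geq1$, call a pair \emph{exceptional} if $m>\Lambda$ or $\kappa(\Delta)>\Lambda$. In that case, $m^{1/4}\kappa(\Delta)^2\leq\Lambda^{-1/4}m^{1/2}\kappa(\Delta)^3$. By Proposition~\ref{prop:quadratics},
\[
\sum_{m\geq1}m^{1/2}\sum_{\Delta\leq y/m^2}\kappa(\Delta)^3
=O\Bigl(\sum_{m\geq1}\bigl(m^{-3/2}y+m^{-5/4}y^{7/8}\log^3(3H)\bigr)\Bigr)=O(y).
\]
So there are $O(\Lambda^{-1/4}H^2y)$ exceptional pairs. By Step~3, their frames have measure $O(\Lambda^{-1/4})$. We fix $\Lambda$ so that they make up at most an eighth of $\mathcal F$.

For large $h$, we have $\log(3H)>\Lambda$, so $\Delta$ is not a square if the pair is not exceptional. The abscissa of $z_\omega^*$ is then a quadratic irrational and determines $R_0$ up to sign. A given abscissa therefore arises from at most $2\sum_m r_H(m^2\Delta)=O(H)$ non-exceptional pairs, where the sum is over $m\leq\Lambda$ with $m^2\Delta\leq y$. The frames with a non-exceptional pair and an abscissa in $Z$ have measure
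\[
O(|Z|\,H\eta^4)=O(|Z|\,h^{-10/3}).
\]
For a small enough $c\leq1/32$, they make up at most an eighth of $\mathcal F$.

Thus, at least a quarter of $\mathcal F$ consists of good frames for which the abscissa of $z^*_\omega$ is not in $Z$. By Fubini's theorem, there is a pair $(\mu,\nu)$ for which the corresponding values of $s_0$ have measure at least $1/16$. Among them are at least $1/(32\eta)\geq ch^{4/3}$ values with mutual distances at least $\eta$. Step~2 gives the required family.
\end{proof}

\begin{theorem}\label{thm:lower}
There are PBLPs of height at most $U$ with $\Omega(U^{16/9})$ breakpoints.
\end{theorem}
\begin{proof}
Let $N=h^2$ and start with $Z=\emptyset$. For $j=1,\dots,N$, let $\Phi_j$ be the family given by Proposition~\ref{prop:avoid}, and add $\lfloor ch^{4/3}\rfloor$ of its new abscissae to $Z$. We have $|Z|\leq ch^{10/3}$ throughout. The simple nodes of $\Phi_1,\dots,\Phi_N$ thus have $\Omega(h^{10/3})$ distinct abscissae. Proposition~\ref{prop:glue} gives an $O(h^3)$-family with $\Omega(h^{16/3})$ breakpoints. The claim follows with $h=\Theta(U^{1/3})$.
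\end{proof}

\section{Conclusion}

We have determined, up to constant factors, how large the solution of a parametric biobjective linear program of height at most $U$ can be. The worst-case number of breakpoints is $\Theta(U^{4/3})$ for $\pblp^1$ and $\pblp^2$, and $\Theta(U^{16/9})$ in general. In both settings, it is smaller by a power of $U$ than the worst-case size of a minimal solution set, which is $\Theta(U^{3/2})$ and $\Theta(U^2)$, respectively. There is no such gap for a single objective. The upper bounds hold for every feasible polytope. In particular, a program over a $0/1$ polytope with $n$ variables and integer coefficients in $[-W,W]$ has $O((nW)^{16/9})$ breakpoints. With three or more objectives, breakpoints can be algebraic numbers of higher degree, and we leave the corresponding exponents open.

\end{document}
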